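# A Relayed Message Slows Down Mixing on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network of Cheliotis, Kontoyiannis, Loulakis and Toumpis, $m$ independent walkers move on a circle and reverse direction at random times. A message passes from a counter-clockwise carrier to any clockwise walker it meets. The resulting Markov process is known to be exponentially ergodic. We find the best possible exponential rate, and the limiting profile of the total variation distance, as $m\to\infty$ with the other parameters fixed. On the continuous circle, with reversal rate $r$, the optimal rate is asymptotic to $16\pi^2r/m^2$, whatever the circumference and the walkers' speed. On the discrete circle with an odd number $N\ge3$ of sites, it is asymptotic to $(1-\cos\frac{2\pi}N)(1-\frac1{2N})^m$. The walkers alone mix in time $O(\log m)$, so one passive message raises the mixing time to order $m^2$ in the first model and makes it exponential in the second. Neither model has cutoff.

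## 1 Introduction

Suppose that $m$ nodes wander independently around a circular track, and that they relay one message so as to keep it moving clockwise whenever they can. The message has no influence on the nodes, which forget their initial state in time $O(\log m)$. Does the whole network, message included, forget its initial state as quickly? If not, how long does it take?

This network was introduced in [3] as a solvable model of delay-tolerant routing. That paper computes the long-term speed and transmission cost for $m=2$. For general $m$ it proves that the continuous model is within distance $Ce^{-\rho t}$ of equilibrium at time $t$, from every initial state [3, Theorem 2.2]. The Doeblin bound used there gives $\rho=m^{-(2+o(1))m}$. We know of no later improvement, and of no result showing that $\rho$ must deteriorate with $m$ at all. For the walkers alone it does not: their rate is that of a single walker, whose convergence is analysed in detail by Diaconis, Holmes and Neal [4] and by Miclo and Monmarché [7].

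Here we determine how far the rate can be improved for large $m$. Theorem 3.2 shows that, on the continuous circle, the best rate is
$$\rho_m=(1+o(1))\,\frac{16\pi^2r}{m^2},$$
where $r$ is the reversal rate. This holds for every fixed circumference $N$ and speed $v$, and more generally whenever $rN/v\le m^{1/100}$. The theorem also gives the limiting distance to equilibrium on the time scale $m^2/r$. Theorem 3.1 does the same for the discrete circle with fixed parameters, where the time scale is exponential in $m$.

The reason for the slowdown is that the protocol works very well. With many walkers available, the message circulates almost deterministically, like the hand of a clock, and its position remembers where it started. The proofs, in Section 4, identify the rate at which this clock loses its phase and show that nothing else is remembered. Three auxiliary lemmas are proved in the Appendix.

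The message is a relative of the one-dimensional infection front of Kesten and Sidoravicius [6], for which Bérard and Ramírez [2] proved a central limit theorem on $\mathbb Z$. Broadcast times for random walkers on a cycle are studied in [5]. These works do not address the mixing question considered here. Our plan, which combines coalescence of nearby paths with a random shift, is similar in spirit to Schmid and Sly's treatment of the TASEP on the circle [10]. Detecting slow mixing through a rotating complex observable is familiar from Wilson's work on the Rudvalis shuffle [11].

## 2 Models and Problem Statement

### 2.1 The discrete circle

Fix an odd $N\ge3$ and $\epsilon\in(0,1)$. Walker $j\in\{1,\dots,m\}$ has a position $X_t(j)\in\mathbb Z/N\mathbb Z$ and a direction $D_t(j)=\pm1$, where $+1$ means clockwise. At each step it moves by $D_t(j)$ and then reverses with probability $\epsilon$, independently of everything else.

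The carrier of the message is $I_t$. If, after a step, the carrier points counter-clockwise and shares its position with some clockwise walkers, the message passes to one of them, chosen uniformly.

### 2.2 The continuous circle

Now the positions lie in $\mathbb R/N\mathbb Z$, with $N>0$. Each walker moves with velocity $vD_t(j)$ and reverses at rate $r$. The same handover rule is applied at every instant. We write $\alpha=rN/v$.

### 2.3 Distance from equilibrium

In both models, $\Phi_t=(X_t,D_t,I_t)$ is a Markov process on the states in which no handover is pending. By [3, Section 2], it has a unique invariant law $\mu$. Under $\mu$, all positions and directions are independent and uniform.

Write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$, and define
$$d_m(t)=\sup_\phi\|P_\phi(\Phi_t\in\cdot)-\mu\|,\qquad t_m(\delta)=\inf\{t:d_m(t)\le\delta\}.$$
In the discrete model, times are rounded down. The function $d_m$ is nonincreasing and $2d_m$ is submultiplicative, so
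$$\rho_m:=-\lim_{t\to\infty}\frac{\log d_m(t)}{t}\ \ge\ -\frac{\log(2d_m(s))}{s}\qquad\text{for every time }s>0.\tag{1}$$
Thus $\rho_m$ is the supremum of those $\rho$ for which $d_m(t)\le Ce^{-\rho t}$ holds with some finite $C$. Our aim is to find the asymptotics of $d_m$, $t_m$ and $\rho_m$.

## 3 Results: Mixing with Many Walkers

All limits are taken as $m\to\infty$.

### 3.1 The discrete circle

Let $G_N(\tau)$ be the total variation distance between the Poisson$(\tau)$ law reduced modulo $N$ and the uniform law on $\mathbb Z/N\mathbb Z$.

**Theorem 3.1 (Exponential slowdown).** *Fix an odd $N\ge3$ and $\epsilon\in(0,1)$, and let $q=1-\frac1{2N}$. Then:*

*(i) $d_m(\tau q^{-m})\to G_N(\tau)$ for every $\tau>0$.*

*(ii) $\rho_m\sim(1-\cos\frac{2\pi}N)\,q^m$.*

Neither limit depends on $\epsilon$. The message loses ground only when its site holds no clockwise walker, and $q^m$ is the probability of this event at a given site.

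### 3.2 The continuous circle

Let $G(\tau)$ be the total variation distance between the normal law $\mathcal N(0,8\tau)$ reduced modulo 1 and the uniform law. Explicitly,
$$G(\tau)=\int_0^1\Big|\sum_{k\ge1}e^{-16\pi^2k^2\tau}\cos(2\pi kx)\Big|\,dx.$$

**Theorem 3.2 (Quadratic slowdown).** *Let $N,v,r$ be fixed or, more generally, let them depend on $m$ with $\alpha\le m^{1/100}$ for all large $m$. Then:*

*(i) $d_m(\tau m^2/r)\to G(\tau)$ for every $\tau>0$.*

*(ii) $\rho_m\sim16\pi^2r/m^2$.*

*(iii) Under $P_\mu$, the net number of laps $N^{-1}\int_0^{\tau m^2/r}vD_t(I_t)\,dt$, centred by suitable constants, converges in law to $\mathcal N(0,8\tau)$.*

The constant has a simple heuristic explanation. The carrier reverses at rate $r$. Each time, the message falls back to the next clockwise walker, through a distance that is roughly exponential with mean $2N/m$. This produces variance $8rN^2/m^2$ per unit time. On the lattice, the next clockwise walker is almost always at distance zero, which accounts for the difference between the two theorems.

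Some restriction on $\alpha$ is necessary. For $\alpha\ge2\pi$, a single walker has a mode decaying at rate $r(1-\sqrt{1-4\pi^2/\alpha^2})\le4\pi^2r/\alpha^2$; see [7]. Hence (ii) fails when $\alpha\ge m$. The exponent $1/100$ has not been optimised, and we make no claim about the intermediate range.

**Corollary 3.3 (Mixing times).** *Under the assumptions of Theorem 3.1, $t_m(\delta)\sim G_N^{-1}(\delta)\,q^{-m}$ for $0<\delta<1-1/N$. Under those of Theorem 3.2, $t_m(\delta)\sim G^{-1}(\delta)\,m^2/r$ for $0<\delta<1$. In particular, neither model has cutoff.*

This is immediate, since $G_N$ and $G$ are continuous and strictly decreasing, with ranges $(0,1-1/N)$ and $(0,1)$.

Our last result locates the slow part of the process. The *view* is the state of the network, rotated so that the message is at the origin. It includes the identity and the direction of the carrier.

**Proposition 3.4 (Fast components).** *For fixed parameters, in either model, the walkers $(X_t,D_t)$ mix in time $O(\log m)$, and the view mixes in time $O((\log m)^{10})$.*

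## 4 Proofs

### 4.1 The rotating frame

In the continuous model, measure time in units of $1/r$ and length in units of $N$. Replace $X_t(j)$ by $t/\alpha-X_t(j)\in S:=\mathbb R/\mathbb Z$. Clockwise walkers now *rest*, and the others *move* forward at speed $w=2/\alpha$.

In the discrete model, replace $X_t(j)$ by $2^{-1}(t-X_t(j))\in S:=\mathbb Z/N\mathbb Z$. Walkers then rest or move forward one site per step.

Let $Y_t$ be the position of the message in this frame, lifted to a nondecreasing path in $\mathbb R$ or $\mathbb Z$. Let $\xi_t$ be the view. The pair $(Y_t,\xi_t)$, with $Y_t$ projected to $S$, is a bijective recoding of $\Phi_t$. By rotational symmetry, the law of $(Y_{s+t}-Y_s,\xi_{s+t})$ given the past at time $s$ depends only on $\xi_s$ and $t$. Since $\mu$ is unique, it is rotation invariant. It therefore becomes $u\otimes\bar\mu$, where $u$ is uniform on $S$ and $\bar\mu$ is invariant for the view.

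**Blocks.** Suppose that a time $T$ satisfies
$$\sup_\xi\|P_\xi(\xi_T\in\cdot)-\bar\mu\|\le\eta.\tag{2}$$
Put $U_k=Y_{kT}-Y_{(k-1)T}$, and let $\kappa(\xi,\xi')$ be the conditional law of $U_1$ given $\xi_0=\xi$ and $\xi_T=\xi'$. Given the views at multiples of $T$, the $U_k$ are independent, with laws $\kappa(\xi_{(k-1)T},\xi_{kT})$.

Define $P^*_\xi$ by keeping this conditional structure but making $\xi_T,\xi_{2T},\dots$ independent with law $\bar\mu$. This changes the law of the first $n$ blocks by at most $n\eta$. Under $P^*_\xi$:

- The sequence $(U_k)_{k\ge2}$ is stationary and 1-dependent, and its law does not depend on $\xi$.
- The law of $(U_2,U_3)$ is within $2\eta$ of the law of $(U_1,U_2)$ under $P_\mu$.
- The three variables $U_1$, $U_3+\dots+U_{n-1}$ and $\xi_{nT}$ are independent.

Both theorems will follow from one criterion, in which the notation is as follows.

| Model | $\theta_m$ | $\gamma_\tau$ | $\lambda$ |
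|---|---|---|---|
| discrete | $q^{-m}$ | Poisson$(\tau)$ mod $N$ | $1-\cos(2\pi/N)$ |
| continuous | $m^2$ | $\mathcal N(0,8\tau)$ mod 1 | $16\pi^2$ |

**Lemma 4.1.** *Suppose that for each $\tau>0$ there are times $t\sim\tau\theta_m$, points $a\in S$, and probability kernels $\xi\mapsto\nu_\xi$ on $S$, all depending on $m$, such that $\int\nu_\xi\,\bar\mu(d\xi)\to\delta_0$ weakly and*
$$\sup_\xi\big\|P_{(0,\xi)}((Y_t,\xi_t)\in\cdot)-(\nu_\xi*\delta_a*\gamma_\tau)\otimes\bar\mu\big\|\to0,\tag{3}$$
*with $Y_t$ projected to $S$. Then $d_m(\tau\theta_m)\to\|\gamma_\tau-u\|$ for all $\tau>0$, and $\theta_m\rho_m\to\lambda$.*

The proof is in the Appendix. In both applications, $\nu_\xi$ is the law of $U_1$ under $P^*_\xi$, projected to $S$. Its $\bar\mu$-average is then the projected law of $U_2$.

### 4.2 The discrete circle

**Proof of Theorem 3.1.** Let $L=\lceil\log^2m\rceil$ and $T=m^2$. Let $B(t,y)$ be the event that no walker rests at $y$ at time $t$, so that
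$$Y_{t+1}-Y_t=\mathbb I_{B(t,Y_t)}.$$
A single walker is an irreducible aperiodic finite chain with uniform invariant law. Hence, uniformly over initial states, sites $y$ and times $t\ge L$,
$$P_\phi(B(t,y))=\prod_{j=1}^m\big(q+O(e^{-cL})\big)=(1+o(1))q^m.\tag{4}$$

We first establish (2). Call a state *good* if, starting from it, $Y_{2L}\ne Y_0$ has probability at most $1/m$. By (4), $P_\phi(Y_{3L}\neq Y_L)=O(Lq^m)$. By Markov's inequality, the state at time $L$ is good with probability $1-o(1)$, uniformly in $\phi$.

Take two good states with the message at 0. Couple them so that their walkers agree at time $L$ with probability $1-o(1)$. From then on use the same reversals in both copies, and choose new carriers according to a common random ordering of the labels, drawn afresh at each step.

With probability $1-o(1)$, neither message moves up to time $2L$. At each step after time $L$, both carriers reverse with conditional probability at least $\epsilon^2$. If this happens before time $2L$ and the messages do not move, both pass to the same resting walker. The two copies therefore agree at time $2L$ with probability $1-o(1)$.

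It follows that the laws of $\xi_{3L}$ from any two initial views are within $o(1)$. Iterating, (2) holds for large $m$ with
$$\eta=2^{-\lfloor T/3L\rfloor}=o(q^{2m}).$$

Next we examine two blocks under $P_\mu$. For $(t,y)\ne(t',y')$, a stationary walker rests at both space-time points with probability at most $\max(\epsilon,1-\epsilon)/2N$. Therefore
$$P_\mu\big(B(t,y)\cap B(t',y')\big)\le\Big(q-\frac{\min(\epsilon,1-\epsilon)}{2N}\Big)^m.$$
So, outside an event of probability $o(q^m)$, at most one of the events $B(t,y)$ with $0\le t<2T$ occurs. In that case $U_1+U_2\le1$ and $U_1=\sum_{t<T}\mathbb I_{B(t,Y_0)}$.

The terms of this sum with $t<L$ have total expectation at most $LNq^m$. To the others we apply (4), conditionally on $\Phi_0$. This gives
$$P_\mu(U_1\ge1)\sim Tq^m,\qquad P_\mu(U_1+U_2\ge2)=o(q^m).\tag{5}$$

Let $n=\lfloor\tau q^{-m}/T\rfloor$. Since $n\eta\to0$, we may work under $P^*_\xi$, where (5) holds for $(U_2,U_3)$. The Chen–Stein bound [1, Theorem 1] states that a sum of $n$ stationary 1-dependent indicators $J_k$ of mean $p$ is within $Cn(p^2+E[J_1J_2])$ of Poisson$(np)$ in total variation.

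Apply this bound to the indicators of $\{U_k\ge1\}$. By (5), with probability $1-o(1)$ no $U_k$ with $2\le k\le n$ exceeds 1, and $U_2=U_n=0$. Thus $U_3+\dots+U_{n-1}$ converges to Poisson$(\tau)$ in total variation. It is independent of $(U_1,\xi_{nT})$, so (3) holds with $t=nT$ and $a=0$. Lemma 4.1 completes the proof. ∎

### 4.3 The continuous circle

Throughout this subsection, $m$ is large and
$$L=\lceil(1+\alpha)^2\log^2m\rceil,\qquad T=L^6,\qquad \ell=4L^2/m.$$
The assumption on $\alpha$ gives $L\le m^{1/49}$. A quantity is *negligible* if it is $O(m^{-k})$ for every $k$.

The next two lemmas are proved in the Appendix. The first is a form of Mineka's coupling bound [8].

**Lemma 4.2.** *Let $V_1,\dots,V_n$ be independent random elements of $S$, with sum $V$. Suppose that the laws of $V_k$ and $V_k+x$ are within $1-\delta$ for every $k$. Then the laws of $V$ and $V+jx$ are within $j/\sqrt{\delta n}$ for every integer $j\ge1$.*

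**Lemma 4.3.** *From any initial state, the law of a single walker at time $t$ is within $Ce^{-ct/(1+\alpha)^2}$ of uniform, where $c,C>0$ are absolute constants.*

Consequently, from any initial state, the $m$ walkers can be coupled with a stationary family so that the two agree on $[L,\infty)$, except with negligible probability. We take stationary families to be defined for all real times.

A *rest* is a triple $(y,s,f)$ such that some walker rests at $y$ during the maximal interval $[s,f)$. The rests determine the path of the message: it stays put while a rest covers its current space-time position, and otherwise moves at speed $w$. The same rule defines a *test path* from any space-time point. Lifted test paths are continuous and merge when they meet, so they preserve their order.

**Lemma 4.4.** *For stationary walkers and a given time interval of length 1, every test path advances by at most $3L/m$ during that interval, except with negligible probability.*

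**Proof.** Divide $S$ into $\lfloor m/L\rfloor$ equal arcs, whose length is between $L/m$ and $3L/2m$. A given walker rests in a given arc throughout the interval with probability at least $L/(2em)$. Hence every arc contains such a walker, except with probability at most $me^{-L/(2e)}$. No test path can pass these walkers. ∎

Call a state *good* if, starting from it, $Y_L-Y_0>3L^2/m$ has probability at most $1/m$. This depends only on the view. By Lemmas 4.3 and 4.4, $P_\phi(Y_{2L}-Y_L>3L^2/m)$ is negligible, uniformly in $\phi$. Hence the state at time $L$ is good except with negligible probability. In particular, the states that are not good have negligible $\mu$-measure.

The main step is the following description of test paths.

**Lemma 4.5.** *For stationary walkers, let $Z$ and $Z'$ be the test paths started at time 0 from $0$ and $\ell$.*

*(i) $P(Z_{3L^5}\ne Z'_{3L^5})\to0$.*

*(ii) There is a coupling with a process $\zeta$ such that, with probability $1-O(L^{24}/m)$,*
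$$\zeta(t-1)\le\tfrac m2Z_t\le\zeta(t)\qquad\text{for }1\le t\le2T.$$
*Here $\zeta(t)$ is distributed as a sum of $1+\mathrm{Poisson}(t)$ independent mean-one exponentials.*

**Proof.** Put $K=4T$, and change space-time coordinates to
$$z=my/2,\qquad h=t-y/w.$$
We use only the strip $0\le z\le K$, which corresponds to an arc $J$ of length $2K/m<1$. On this strip, $0\le t-h\le\alpha K/m\le1$. Let $\mathcal P$ be the set of rests $(z,s,f)$, written in the new coordinates, for which $0\le z\le K$ and $[s,f)$ meets $[-1,K]$.

*Poisson approximation.* A stationary walker begins rests at rate $1/2$, at uniform locations, and their durations are mean-one exponentials. Its contribution to $\mathcal P$ therefore has intensity
$$\Lambda=m^{-1}e^{-(f-s)}\,dz\,ds\,df$$
on the region just described. The total mass is $p=K(K+2)/m$.

Let $Q$ be the number of points this walker contributes. After one counted rest ends, any later counted rest must begin in $J$ within time $K+2$. During that time the walker spends at most $|J|(K+2+1/w)$ time units moving in $J$, and while moving it stops at rate 1. By the strong Markov property,
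$$E[Q(Q-1)]\le2p|J|(K+2+1/w)=O(K^4/m^2).$$

On one-point configurations, the law of the contribution is dominated by $\Lambda$, with missing mass $E[Q;Q\ge2]$. Also $P(Q=0)\ge1-p$. This law is therefore within $E[Q(Q-1)]$ of the process that has one point of law $\Lambda/p$ with probability $p$ and is otherwise empty. That process is within $p^2$ of a Poisson process of intensity $\Lambda$.

Summing over the walkers, $\mathcal P$ can be coupled to agree, with probability $1-O(K^4/m)$, with the restriction of a Poisson process of intensity $e^{-(f-s)}dz\,ds\,df$ on $\{z\ge0,\ s<f\}$. We now use this Poisson process.

*One path.* A moving test path has constant $h$. Let $H(z)$ be the value of $h$ at which the first path leaves $z$. Then $H(0)=0$, and $H$ jumps to $f$ at each point $(z,s,f)$ with $s\le H(z-)<f$. As a function of $z$, it is a compound Poisson process with rate 1 and mean-one exponential jumps. When the coupling succeeds, it describes $Z$ as long as $z\le K$ and $H(z-)\le K$.

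Set $\zeta(t)=\inf\{z:H(z)>t\}$. This has the stated law, and $P(\zeta(2T)>K)\le e^{-cT}$ is negligible. The path leaves $z$ at a time in $[H(z),H(z)+1]$, which proves (ii).

*Two paths.* Define $H'$ in the same way for the second path. It starts at $z_0=2L^2$, with $H'(z_0)=-\ell/w\in[-1,0]$. For $z\ge z_0$, the difference $\Delta=H-H'\ge0$ is a Markov process in $z$. If $\mathcal E$ denotes a mean-one exponential, its jumps are
$$x\to(x-\mathcal E)^+\ \text{ at rate }1,\qquad x\to x+\mathcal E\ \text{ at rate }1-e^{-x}.$$
The first kind comes from rests that cover $H'$, and the second from rests that cover $H$ but not $H'$.

Since $E[\min(x,\mathcal E)]=1-e^{-x}$, the process $\Delta$ is a martingale. With $M=L^{9/4}$, we get
$$P(\sup\Delta\ge M)\le(2L^2+1)/M\to0.$$
Applied to the function $x^2+4\,\mathbb I_{\{x=0\}}$, the generator of $\Delta$ gives $4-2xe^{-x}\ge3$ at every $x>0$. By optional stopping, from any point of $(0,M)$ the expected $z$-distance needed to leave $(0,M)$ is at most
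$$\tfrac13\big(4+E[(M+\mathcal E)^2]\big)=O(L^{9/2}).$$
Thus $\Delta(L^5)=0$ with probability $1-o(1)$. Also $H(L^5)\le2L^5$ with probability $1-o(1)$. On these events, if the coupling succeeds, the paths have met by time $2L^5+1$. This proves (i). ∎

**Lemma 4.6.** *Uniformly over good states $\phi,\phi'$ whose messages are at most $1/m$ apart, and over $t\ge4L^5$,*
$$\|P_\phi(\Phi_t\in\cdot)-P_{\phi'}(\Phi_t\in\cdot)\|\to0.$$
*Moreover, (2) holds with $\eta$ negligible.*

**Proof.** By rotation, assume that both messages start in $[0,1/m]$. Couple both sets of walkers with the same stationary family from time $L$ on. With probability $1-o(1)$, both lifted messages lie in $[0,\ell]$ at time $L$. They are then trapped between the test paths started at that time from $0$ and $\ell$.

By Lemma 4.5(i), the messages coincide at time $4L^5$ with probability $1-o(1)$. Stationary walkers have distinct positions at any fixed time almost surely, so the carriers coincide too. Total variation distance does not increase with time, and the first claim follows.

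Any initial view is good at time $L$ with probability $1-o(1)$. Hence the laws of $\xi_{5L^5}$ from any two initial views are within $o(1)$. Iterating gives (2) with $\eta=2^{-\lfloor L/5\rfloor}$. ∎

Put $b=3LT/m$ and $\tilde U_k=\min(U_k,b)$. By Lemma 4.4, $P_\mu(\tilde U_k\ne U_k)$ is negligible.

**Lemma 4.7.** *Under $P_\mu$, $\operatorname{Var}(\tilde U_1)\sim8T/m^2$ and $\operatorname{Var}(\tilde U_1+\tilde U_2)\sim16T/m^2$.*

**Proof.** Let $j\in\{1,2\}$, $t=jT$ and $V=\tilde U_1+\dots+\tilde U_j$. We may start from $\delta_0\otimes\bar\mu$, since this does not change the law of the increments. Couple the walkers with a stationary family from time $L$ on.

Except with negligible probability, $V=Y_t$ and $Y_L\in[0,\ell]$. The message is again trapped between two test paths, and the upper one has the law of the lower one shifted by $\ell$. Lemma 4.5(ii) therefore gives, uniformly in $x$,
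$$P(\zeta(t-L-1)>x)-O(L^{24}/m)\le P(\tfrac m2V>x)\le P(\zeta(t-L)+2L^2>x)+O(L^{24}/m).$$

The variable $\zeta(s)$ has mean $s+1$ and variance $2s+1$. As $s\to\infty$, it is asymptotically normal and its fourth central moment is $O(s^2)$. Since $L^2=o(\sqrt t)$, the variable
$$R=\big(\tfrac m2V-t\big)/\sqrt{2t}$$
converges in law to $\mathcal N(0,1)$, and $P(|R|>x)\le Cx^{-4}+O(L^{24}/m)$ for $x>0$.

The truncation gives $|R|\le CL^4$. As $L^{32}/m\to0$, the variables $R^2$ are uniformly integrable. Hence $\operatorname{Var}R\to1$, that is, $\operatorname{Var}V\sim8t/m^2$. ∎

**Proof of Theorem 3.2.** Fix $\tau>0$ and let $n=\lfloor\tau m^2/T\rfloor$. Since $n\eta$ is negligible, we work under $P^*_\xi$ with $Y_0=0$. All estimates are uniform in $\xi$.

*Gaussian approximation.* Let $W=\tilde U_3+\dots+\tilde U_{n-1}$, with mean $a$ and variance $\sigma^2$. Passing from $P_\mu$ to $P^*_\xi$ changes the variances in Lemma 4.7 by $O(\eta b^2)$. By 1-dependence,
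$$\sigma^2=(n-4)\operatorname{Var}(\tilde U_2+\tilde U_3)-(n-5)\operatorname{Var}(\tilde U_2)\to8\tau.$$

We use Stein's bound for dependency neighbourhoods [9, Section 3.2]. It states that a sum of at most $n$ centred 1-dependent variables bounded by $b$, with variance $\sigma^2$, is within
$$C\big(nb^3/\sigma^2+\sqrt n\,b^2/\sigma\big)$$
of $\mathcal N(0,\sigma^2)$ in $L^1$-Wasserstein distance. We can therefore construct $\Gamma\sim\mathcal N(0,\sigma^2)$, independent of $(U_1,\xi_{nT})$, with
$$E|W-a-\Gamma|=O(L^{15}/m).\tag{6}$$
Also, except with negligible probability,
$$|Y_{nT}-U_1-W|\le2b.\tag{7}$$

If $\xi\sim\bar\mu$, then $U_1$ and the increment over the last incomplete block tend to zero in probability. The net number of laps equals $\tau m^2/\alpha-Y_{\tau m^2}$, so (6) and (7) prove (iii).

*Smoothing.* From now on, all positions and increments are projected to $S$. Let $\omega$ be uniform on $[0,m^{-1/2}]$ and independent of everything else. Shifting $\omega$ by $x$ changes its law by at most $|x|\sqrt m$. By (6) and (7), the laws of
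$$(Y_{nT}+\omega,\ \xi_{nT})\qquad\text{and}\qquad(U_1+a+\Gamma+\omega,\ \xi_{nT})$$
are within $O(L^{15}/\sqrt m)=o(1)$. The law of $\Gamma+\omega$ tends to $\gamma_\tau$ in total variation. This proves (3) with $Y_{nT}+\omega$ in place of $Y_{nT}$.

*Removing the smoothing.* Fix $x\in[0,m^{-1/2}]$. Put $j=\lceil\sqrt m\rceil$ and $x'=x/j\le1/m$. For good $\xi'$, Lemma 4.6 applied to the states $(0,\xi')$ and $(x',\xi')$ says that
$$\int\|\kappa(\xi',\xi'')-\kappa(\xi',\xi'')*\delta_{x'}\|\;P_{\xi'}(\xi_T\in d\xi'')=o(1).$$
By (2), and since $\bar\mu$ is concentrated on good views up to negligible mass, the integrand also has mean $o(1)$ under $\bar\mu\otimes\bar\mu$.

By Markov's inequality, with probability $1-o(1)$ at least $n/2$ of the blocks have a conditional law that is within $1/2$ of its shift by $x'$. Condition on all the views, including $\xi_{nT}$, and apply Lemma 4.2 to these blocks. The laws of $(Y_{nT}+x,\xi_{nT})$ and $(Y_{nT},\xi_{nT})$ are then within
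$$o(1)+2j/\sqrt n=o(1)+O(L^3/\sqrt m),$$
uniformly in $x$. Averaging over $x$ removes $\omega$, so (3) holds. Since $U_2\to0$ in probability, Lemma 4.1 gives (i) and (ii). ∎

**Proof of Proposition 3.4.** For fixed parameters, the $m$ walkers are within $Cme^{-ct}$ of equilibrium at time $t$. We showed above that the view is within $o(1)$ of equilibrium at time $3L$ in the discrete model, and at time $5L^5$ in the continuous one. In both cases $L=O(\log^2m)$. ∎

## A Appendix

### A.1 Proof of Lemma 4.1

Convolution does not increase the distance from $u$, so (3) gives $d_m(t)\le\|\gamma_\tau-u\|+o(1)$. For the reverse inequality, start from $\delta_0\otimes\bar\mu$. Translation is continuous in $L^1$, so $(\int\nu_\xi\,d\bar\mu)*\gamma_\tau\to\gamma_\tau$ in total variation. Hence $d_m(t)\to\|\gamma_\tau-u\|$. Since $d_m$ is monotone and the limit is continuous in $\tau$, we may replace $t$ by $\tau\theta_m$.

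Fourier expansion gives $\|\gamma_\tau-u\|\le Ce^{-\lambda\tau}$ for $\tau\ge1$. By (1),
$$\liminf\theta_m\rho_m\ge\lambda-\tau^{-1}\log(2C).$$
Letting $\tau\to\infty$ gives $\liminf\theta_m\rho_m\ge\lambda$.

For the upper bound on $\rho_m$, take $\tau=1$. Let $\chi(y)=e^{2\pi iy}$ in the continuous model and $\chi(y)=e^{2\pi iy/N}$ in the discrete one. For bounded complex functions $g$ of the view, define
$$Ag(\xi)=E_{(0,\xi)}[\chi(Y_t)g(\xi_t)].$$
Put $\beta=\chi(a)\gamma_1(\chi)$ and $\psi(\xi)=\nu_\xi(\chi)$, so that $|\beta|=e^{-\lambda}$ and $|\psi|\le1$. By hypothesis, there is a sequence $\delta_m\to0$ such that
$$\|Ag-\beta\,\bar\mu(g)\,\psi\|_\infty\le\delta_m\|g\|_\infty,\qquad|\bar\mu(\psi)|\ge1-\delta_m.$$

Suppose that $\|g\|_\infty\le2|\bar\mu(g)|$. Then
$$|\bar\mu(Ag)|\ge(|\beta|-3\delta_m)|\bar\mu(g)|,\qquad\|Ag\|_\infty\le(|\beta|+2\delta_m)|\bar\mu(g)|.$$
Once $8\delta_m\le|\beta|$, the function $Ag$ satisfies the same condition as $g$. Induction from $g=1$ gives $\|A^k1\|_\infty\ge(|\beta|-3\delta_m)^k$ for every $k$.

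On the other hand, $A^k1(\xi)=E_{(0,\xi)}[\chi(Y_{kt})]$ and $u(\chi)=0$, so $\|A^k1\|_\infty\le2d_m(kt)$. Letting $k\to\infty$ gives
$$t\rho_m\le-\log(|\beta|-3\delta_m)=\lambda+o(1).\qquad∎$$

### A.2 Proof of Lemma 4.2

There is a measure $\sigma_k$ of mass $\delta$ that is dominated by the laws of both $V_k$ and $V_k-x$. The law of $V_k$ then dominates $\frac12(\sigma_k+\sigma_k*\delta_x)$. We may therefore write $V=V'+xB$, where $n'\sim\mathrm{Bin}(n,\delta)$ and, given $(n',V')$, the variable $B$ is $\mathrm{Bin}(n',1/2)$.

Given $n'$, the distance between the laws of $B$ and $B+1$ is the largest atom of $B$, which is at most $(n'+1)^{-1/2}$. By Jensen's inequality, its mean is at most $(E[1/(n'+1)])^{1/2}\le(\delta n)^{-1/2}$. This proves the case $j=1$, and the triangle inequality gives the rest. ∎

### A.3 Proof of Lemma 4.3

Condition on the walker's directions at integer times. The amounts of time it spends moving in successive unit intervals are then independent. Considering only paths with one or two reversals shows that the law of each dominates $1/(4e)$ times Lebesgue measure on $[1/4,3/4]$. The displacements therefore satisfy the hypothesis of Lemma 4.2 with $\delta=1/(16e)$, for every $0\le x\le w/4$.

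Any rotation is a sum of $\lceil4/w\rceil=\lceil2\alpha\rceil$ equal shifts of this size. Thus two walkers with the same initial direction have laws within $C(1+\alpha)/\sqrt n$ at time $n$.

Two walkers with different directions can be coupled to have the same direction at time 1, except with probability $e^{-2}$. Hence the laws from any two initial states are within $1/2$ at time $C'(1+\alpha)^2$. Iterating this bound proves the lemma. ∎
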